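\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\EQgc}{EQ1$^c_g$}
\DeclareMathOperator{\sgn}{sgn}

\title{Almost Equitable Allocation of Goods and Chores under\\ Subadditive Valuations with a Nonnegative Grand Bundle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hosseini and Sethia showed that a mixture of goods and chores admits an allocation that is \emph{equitable up to one item} (EQ1) if valuations are additive, normalized, and take item values in $\{-1,0,1\}$. Later work reached submodular, doubly monotone, nonnegative, and identical subadditive valuations. We treat \emph{non-identical subadditive} valuations, which may be non-monotone and negative, assuming that every agent values the set of all items nonnegatively. Under this assumption we prove three results.
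(i) For any number of agents, an EQ1 allocation exists and can be computed in polynomial time if all marginal values lie in $\{-1,0,1\}$. It suffices that they are integers that are all at least $-1$, or all at most $1$.
(ii) For three agents, an EQ1 allocation exists with no restriction on marginal values.
(iii) For any number of agents and any marginal values, there is an allocation in which every inequity disappears after adding one item to, or removing one item from, the richer agent's bundle. Utilities then differ by at most the largest absolute marginal value, which is optimal.
Whether EQ1 itself is always achievable for four or more subadditive agents with unrestricted marginal values remains open.
\end{abstract}

\section{Introduction}

An allocation is \emph{equitable} if all agents derive the same utility from their own bundles. With indivisible items one settles for equitability up to one item (EQ1), under which any inequity between two agents can be undone by deleting one item from one of their bundles. When an item can be a good for one agent and a chore for another, even EQ1 can fail, because one agent may like everything while another dislikes everything.

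Hosseini and Sethia~\cite{HS} ruled out such disagreement by \emph{normalization}, which requires all agents to give the same value to the grand bundle, the set of all items. Their main theorem states that normalized additive valuations with item values in $\{-1,0,1\}$ admit an EQ1 allocation, computable in polynomial time. Hosseini, HV, Sethia and Yadav~\cite{HHSY} went considerably further. Assuming only that everyone values the grand bundle nonnegatively, they obtained EQ1 in three settings: valuations with the \emph{marginal-witness} property (including submodular and doubly monotone ones), nonnegative valuations, and identical subadditive valuations.

These results do not cover subadditive valuations that differ between agents. Such valuations arise, for instance, when each agent earns a subadditive reward and pays an additive cost~\cite{BV}. The difficulty is already present when every marginal value lies in $\{-1,0,1\}$.

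\begin{example}\label{ex:intro}
There are six items, and each agent $i$ dislikes a different item $o_i$. She values $0,1,\dots,5$ of the other five items at $0,1,2,1,2,3$, respectively, and holding $o_i$ costs her $1$. These valuations are subadditive, but neither identical nor nonnegative. They also lack the marginal-witness property: an agent who holds two of her five items loses value from every single additional item, although two additional items can restore it.
\end{example}

In such an instance the poorest agent may have to become poorer before she can become richer. Our method lets the other agents follow her down.

\subsection{Our Contributions}

All our positive results assume that every agent values the grand bundle nonnegatively. They hold for a class that we call \emph{solvent} valuations. It contains the subadditive, nonnegative and marginal-witness valuations, so different agents may come from different classes. Table~\ref{tab:results} gives a summary.

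\paragraph{Unit marginals.}
Our main result is that an EQ1 allocation exists and can be computed in polynomial time, for any number of agents, if the marginal values are integers that are all at least $-1$, or all at most $1$ (Theorem~\ref{thm:main}). The special case $\{-1,0,1\}$ extends the theorem of~\cite{HS} from additive to subadditive valuations. The result also covers arbitrary monotone subadditive integer rewards with item costs in $\{0,1\}$. Normalization cannot take the place of subadditivity here (Proposition~\ref{prop:neg}).

\paragraph{Arbitrary marginals.}
For any number of agents and arbitrary real values, we obtain equitability up to one \emph{edit}, that is, one addition or removal of an item. Utilities then differ by at most $\Lambda$, the largest absolute marginal value. We also obtain equitability up to one good and one chore (Theorem~\ref{thm:general}). Both notions are weaker than EQ1.

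We obtain EQ1 itself for arbitrary real values in two cases. One is three agents (Theorem~\ref{thm:three}). The other is any number of agents with \emph{monotonically solvent} valuations, a class strictly larger than the marginal-witness class (Proposition~\ref{prop:mono}).

\paragraph{Technique.}
We single out one agent and reserve a private sequence of items for each of the others. The others move back and forth along their sequences at a common utility level, and the first agent holds whatever is left. She starts above this level and ends below it. We locate a crossing point in at most as many rounds as there are items, and then round it.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Agents & Marginal values & Guarantee & Time & Result\\
\midrule
any & integers, all $\ge-1$ or all $\le 1$ & EQ1 & polynomial & Thm~\ref{thm:main}\\
any & arbitrary & EQE1, gap $\le\Lambda$ & pseudo-polynomial & Thm~\ref{thm:general}(a)\\
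any & arbitrary & \EQgc & pseudo-polynomial & Thm~\ref{thm:general}(b)\\
three & arbitrary & EQ1 & pseudo-polynomial & Thm~\ref{thm:three}\\
\bottomrule
\end{tabular}
\caption{Results for non-identical subadditive valuations with a nonnegative grand bundle. The fairness notions are defined in Section~\ref{sec:prelim}. Pseudo-polynomial bounds refer to integer valuations.}
\label{tab:results}
\end{table}

\subsection{Related Work}

\paragraph{Equitability under non-monotone valuations.}
The closest works are~\cite{HS} and~\cite{HHSY}. Besides the results above, \cite{HHSY} proves EQ1 for two agents with arbitrary valuations who agree on the sign of the grand bundle, and shows that it can fail for three supermodular agents. Their algorithm for marginal-witness valuations runs in polynomial time. We use their notion of a lower witness and their idea of letting one agent take all remaining items. Our results do not recover their EQ1 theorems for nonnegative or identical subadditive valuations with arbitrary marginals.

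\paragraph{Relaxations of EQ1.}
Barman and Verma~\cite{BV} introduced equitability up to $k$ edits and achieved $k=3$ for nonnegative valuations. They also computed allocations with utilities within $5\Lambda+1$ for nonnegative valuations and for identical subadditive valuations. Their bundles are nonempty, which we do not guarantee. For nonnegative valuations, Bil\`o, Loebl and Vinci~\cite{BLV} obtained equitability up to one good and one chore in polynomial time, and EQ1 for three agents, even with connected bundles on a path. Both papers round a fractional division, as we do.

\paragraph{Related techniques.}
Moving along several profiles at a common height is the classical mountain-climbing problem~\cite{Homma,Whittaker,GPY}. We prove the search version that we need. Our first phase repeatedly gives the poorest agent a just-sufficient improvement from the unallocated items. Similar steps appear in the Add-and-Fix algorithm of Barman et al.~\cite{BBPP} and in the work of Chaudhury et al.~\cite{CKMS} on charity.

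\section{Preliminaries}\label{sec:prelim}

\paragraph{Setting.}
There are $n\ge2$ agents and a set $O$ of $m$ items. Agent $i$ has a valuation $v_i:2^O\to\mathbb R$ with $v_i(\emptyset)=0$. We write $S+o$ for $S\cup\{o\}$ and $S-o$ for $S\setminus\{o\}$. The \emph{marginals} are the numbers $v_i(S+o)-v_i(S)$ with $o\notin S$, and $\Lambda$ is their largest absolute value. An allocation $A=(A_1,\dots,A_n)$ is a partition of all of $O$ into possibly empty bundles. Its \emph{gap} is $\max_i v_i(A_i)-\min_i v_i(A_i)$.

Value queries and arithmetic operations take unit time. For integer valuations, \emph{pseudo-polynomial} means polynomial in $n$, $m$ and $V=\max_{i,S}v_i(S)$.

\paragraph{Valuations.}
A valuation $v$ is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all disjoint $S,T$, and \emph{superadditive} if $-v$ is subadditive. It is \emph{nonnegative} if $v(S)\ge0$ for all $S$. It has the \emph{marginal-witness} property if, whenever $S,T$ are disjoint, $T\ne\emptyset$ and $v(S\cup T)\ge v(S)$, some $o\in T$ satisfies $v(S+o)\ge v(S)$. An instance is \emph{normalized} if $v_i(O)$ is the same for all $i$.

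\paragraph{Equitability.}
Each of the following notions requires, for all agents $i,j$, that $v_i(A_i')\ge v_j(A_j')$ for some modified bundles $A_i',A_j'$. They differ in the modifications allowed.
\begin{itemize}
\item EQ1 allows removing at most one item in total from $A_i$ and $A_j$.
\item EQE1 (up to one edit~\cite{BV}) allows adding or removing at most one item in total.
\item \EQgc{} (up to one good and one chore~\cite{BLV}) allows removing at most one item from each of the two bundles.
\end{itemize}
EQ1 implies the other two, and EQE1 implies a gap of at most $\Lambda$. All three are preserved when every valuation is negated. Hence our results for subadditive valuations with all $v_i(O)\ge0$ transfer to superadditive valuations with all $v_i(O)\le0$.

\paragraph{Witnesses.}
Following~\cite{HHSY}, a number $\theta$ is a \emph{lower witness} for $A$ if each agent $i$ has either $v_i(A_i)=\theta$, or $v_i(A_i)\ge\theta\ge v_i(A_i-o)$ for some $o\in A_i$. Reversing both inequalities defines an \emph{upper witness}. An allocation with a lower witness is EQ1, by a removal from the richer bundle. An allocation with an upper witness is EQ1, by a removal from the poorer bundle.

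\section{EQ1 Allocations Beyond Additivity}

Without additivity, the remaining hypotheses of~\cite{HS} do not even guarantee a bounded gap.

\begin{proposition}\label{prop:neg}
For every $k\ge8$, there is a normalized instance with three agents, $3k$ items and marginals in $\{-1,0,1\}$ in which every allocation has gap at least $(k-2)/5$. In particular, no allocation is EQ1.
\end{proposition}

\begin{proof}
Let $v_1(S)=\lfloor |S|/3\rfloor$ and $v_2(S)=v_3(S)=\bigl||S|-k\bigr|-k$. Every agent values $O$ at $k$. Take an allocation with bundle sizes $s_1,s_2,s_3$ and gap $\gamma$. We may assume $\gamma<k/2$ and $s_2\le s_3$, so that $s_2\le3k/2$.

Agent~1 has nonnegative value, so agent~2 has value at least $-\gamma>-k/2$. This forces $s_2<k/2$. Her value is therefore $-s_2$, and $s_2\le\gamma$. The other two agents then have value at most $\gamma$, which gives $s_1\le3\gamma+2$ and $s_3\le2k+\gamma$. Adding the three bounds yields $3k\le2k+5\gamma+2$.
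\end{proof}

These valuations are superadditive. Their negations form a normalized subadditive instance with no EQ1 allocation. Thus, for subadditive valuations, the assumption $v_i(O)\ge0$ cannot be dropped or replaced by normalization.

\subsection{Solvent Valuations}

Let $\sigma$ be a possibly empty sequence of distinct items, and let $\sigma[t]$ be the set of its first $t$ items. The \emph{value} of $\sigma$ is the value of the set of all its items. We call $\sigma$ \emph{solvent} for $v$ if $v(\sigma[t])\ge0$ for all $t$, and \emph{nondecreasing} if $v(\sigma[t])$ is nondecreasing in $t\ge0$.

A valuation $v$ is \emph{solvent} if every set $S$ contains a solvent sequence of value at least $v(S)$. It is \emph{monotonically solvent} if this sequence can always be chosen nondecreasing.

\begin{lemma}\label{lem:solvent}
Subadditive valuations and nonnegative valuations are solvent, and marginal-witness valuations are monotonically solvent. In each case the required sequence can be found in polynomial time.
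\end{lemma}

\begin{proof}
Scan $S$ in any order, appending each item to a current sequence. Whenever its value becomes negative, discard the whole sequence and continue with an empty one. The final sequence is solvent; let $T$ be its set of items. If $v$ is nonnegative, then $T=S$. In general $S$ is the disjoint union of $T$ and some sets of negative value, so subadditivity gives $v(S)\le v(T)$.

For a marginal-witness valuation, start from $T=\emptyset$. While $v(T)<v(S)$, the property supplies an item of $S\setminus T$ that can be appended without lowering the value.
\end{proof}

Running times for solvent valuations assume a polynomial-time routine that finds such sequences. For subadditive valuations, value queries suffice by Lemma~\ref{lem:solvent}.

A \emph{reservation} consists of an agent $c$, a number $h\ge0$, and pairwise disjoint sequences $\sigma_j$ of lengths $k_j$ for the agents $j\ne c$, such that
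\begin{itemize}
\item[(R1)] $0\le v_j(\sigma_j[t])\le h$ for $0\le t<k_j$, and $v_j(\sigma_j[k_j])\ge h$;
\item[(R2)] $v_c(O)\ge0$ and $v_c\bigl(O\setminus\bigcup_{j\ne c}\sigma_j[k_j]\bigr)\le h$.
\end{itemize}
We call $c$ the \emph{collector} and the other agents \emph{climbers}. Solvency is used only to obtain a reservation.

\begin{lemma}[\textbf{Reservation Lemma}]\label{lem:reserve}
Every instance with solvent valuations and $v_i(O)\ge0$ for all $i$ has a reservation. For integer valuations, one can be found in pseudo-polynomial time. The time is polynomial if the marginals are integers that are all at least $-1$ or all at most $1$, and also if all valuations are nonnegative.
\end{lemma}

\begin{algorithm}[ht]
\caption{Computing a reservation}\label{alg:reserve}
\begin{algorithmic}[1]
\STATE $\sigma_i\gets$ the empty sequence, for every agent $i$
\LOOP
\STATE $c\gets$ an agent whose own sequence has the least value; $h\gets$ that value
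\STATE $S\gets$ the items that lie in no $\sigma_j$ with $j\ne c$
\IF{$v_c(S)\le h$}
\RETURN $c$, $h$ and $(\sigma_j)_{j\ne c}$
\ENDIF
\STATE $\tau\gets\sigma_c$ followed by the other items of $S$ in any order
\IF{$\tau$ is not solvent for $v_c$}
\STATE $\tau\gets$ a solvent sequence in $S$ of value at least $v_c(S)$ \label{line:restart}
\ENDIF
\STATE $\sigma_c\gets$ the shortest prefix of $\tau$ of value greater than $h$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proof}
Run Algorithm~\ref{alg:reserve}. The sequences stay disjoint and solvent. Each update strictly raises the value of one sequence and leaves the others unchanged. Hence the algorithm terminates, and $h$ never decreases. When a sequence is assigned, its proper prefixes have value at most the current $h$. This gives (R1), and the stopping test gives (R2).

For integer valuations there are at most $nV$ updates. If all marginals are at most $1$, then $V\le m$.

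An update that skips Line~\ref{line:restart} strictly extends $\sigma_c$, because every prefix of the old sequence has value at most $h$. So at most $m$ consecutive updates skip that line. For nonnegative valuations the line is never executed. If the marginals are integers that are all at least $-1$, then at most $nm$ updates have $h<m$. Once $h\ge m$, every superset of the items of $\sigma_c$ has value at least $h-m\ge0$, so the line is never executed again.
\end{proof}

\subsection{Monotonically Solvent Valuations}

If the sequences never lose value, a single greedy pass completes the allocation.

\begin{lemma}\label{lem:sweep}
Given a reservation whose sequences are nondecreasing, an allocation with a lower witness can be found in polynomial time. This applies in particular when $h=0$.
\end{lemma}

\begin{proof}
Start with the collector holding $O$, and let $T=\sum_j k_j$. In step $t=1,\dots,T$, choose a poorest climber among those who do not yet hold their whole sequence. Let $\lambda_t$ be her current value, and give her the next item of her sequence. By (R1), $\lambda_t$ is the least value of any climber before step $t$, and
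\[
\lambda_0:=0\le\lambda_1\le\dots\le\lambda_T\le\lambda_{T+1}:=h.
\]
After step $t\ge0$, every climber has value at least $\lambda_{t+1}$. If her bundle is nonempty, removing her last item leaves a value of at most $\lambda_t$. If it is empty, then $\lambda_t=\lambda_{t+1}=0$. So all climbers meet the lower-witness condition for every $\theta\in[\lambda_t,\lambda_{t+1}]$.

Let $\mu_t$ be the collector's value after step $t$. By (R2) there is a least $t$ with $\mu_t\le\lambda_{t+1}$. If $\mu_t\ge\lambda_t$, then $\mu_t$ is a lower witness after step $t$. Otherwise $t\ge1$, since $\mu_0\ge0$, and $\mu_{t-1}>\lambda_t>\mu_t$. Then $\lambda_t$ is a lower witness after step $t-1$.

If $h=0$, then (R1) makes every sequence nondecreasing.
\end{proof}

\begin{proposition}\label{prop:mono}
Every instance with monotonically solvent valuations and $v_i(O)\ge0$ for all $i$ admits an EQ1 allocation.
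\end{proposition}

\begin{proof}
In every update of Algorithm~\ref{alg:reserve}, take $\tau$ to be a nondecreasing sequence in $S$ of value at least $v_c(S)$. Termination, (R1) and (R2) follow as before. Now apply Lemma~\ref{lem:sweep}.
\end{proof}

This class is strictly larger than the marginal-witness class. It contains $v=\max(w,w')$ for any two additive valuations $w,w'$. Indeed, if $v(S)=w(S)$, list the items of $S$ that are nonnegative for $w$, starting with those that are negative for $w'$. Along the first part $v=w$, and along the rest both $w$ and $w'$ are nondecreasing. For $w=(1,-1,-1)$ and $w'=(-1,1,1)$, the marginal-witness property fails with $S=\{o_1\}$ and $T=\{o_2,o_3\}$.

\section{Subadditive and Other Solvent Valuations}

We now allow sequences that lose value along the way, as in Example~\ref{ex:intro}.

\subsection{Unit Marginals}

\begin{theorem}\label{thm:main}
Consider any number of agents with subadditive, or more generally solvent, valuations such that $v_i(O)\ge0$ for all $i$. Suppose that the marginals of the instance are integers, and that they are all at least $-1$ or all at most $1$. Then an EQ1 allocation exists and can be computed in polynomial time.
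\end{theorem}

A normalized additive $\{-1,0,1\}$ instance meets these hypotheses, after negation if its total value is negative. So Theorem~\ref{thm:main} contains the main theorem of~\cite{HS}.

The proof rests on three lemmas, which hold for arbitrary real values. Fix a reservation with $h>0$, so that every $k_j\ge1$. For each climber $j$, define $f_j:[0,k_j]\to\mathbb R$ by $f_j(t)=v_j(\sigma_j[t])$ at integers and by linear interpolation on each \emph{segment} $[t-1,t]$.

A \emph{configuration} is a tuple of positions $x=(x_j)_{j\ne c}$ at which all the $f_j(x_j)$ are equal. Their common value is the \emph{level} $\ell(x)$. Two configurations $x,y$ form a \emph{bracket} if, for every climber $j$, the values of $f_j$ between $x_j$ and $y_j$ all lie weakly between $\ell(x)$ and $\ell(y)$. Here $x_j$ may lie on either side of $y_j$. The \emph{width} of the bracket is the number of pairs $(j,t)$ such that $t$ is an integer strictly between $x_j$ and $y_j$. The width is at most $m$. If it is zero, each climber's two positions lie on a common segment.

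Let $x^0$ be the all-zero configuration. Let $y^0$ place each climber at a point of her last segment where $f_j=h$. By (R1), such points exist and $x^0,y^0$ form a bracket.

\begin{lemma}[\textbf{Climbing Lemma}]\label{lem:climb}
Suppose that each configuration has one of two colors, computable in polynomial time. Given a bracket whose ends have different colors, one can find in polynomial time a bracket of width zero whose ends have different colors.
\end{lemma}

\begin{proof}
Let $x,y$ be such a bracket of positive width, with $\ell(x)\le\ell(y)$. For climber $i$, \emph{forward} means from $x_i$ towards $y_i$. Among the pairs $(j,t)$ counted by the width, choose one that minimizes $e=f_j(t)$. Then $\ell(x)\le e\le\ell(y)$. We define three configurations.
\begin{itemize}
\item To obtain $x'$, move every climber $i$ forward from $x_i$ to the first point where $f_i=e$. Climber $j$ does not pass $t$. Between $x'_i$ and $y_i$ we have $f_i\ge e$, because this holds at both ends and at every integer in between.
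\item To obtain $x''$ from $x'$, move climber $j$ to $t$. The level is still $e$.
\item Let $d$ be the maximum of $f_j$ between $x'_j$ and $t$, so $e\le d\le\ell(y)$. Since $f_j(x'_j)=f_j(t)$, the maximum is attained at an integer $s$. To obtain $z$, put climber $j$ at $s$, and move every other climber $i$ forward from $x'_i$ to the first point where $f_i=d$.
\end{itemize}
In the list
\begin{equation}\label{eq:five}
x,\quad x',\quad z,\quad x'',\quad y,
\end{equation}
the four consecutive pairs are brackets, with values confined to $[\ell(x),e]$, $[e,d]$, $[e,d]$ and $[e,\ell(y)]$, respectively. In each of them, every climber's interval is contained in her original interval, and $t$ is not interior to the interval of climber $j$. So all four have smaller width than $x,y$.

At least one of the four has ends of different colors, and we continue with it. After at most $m$ rounds the width is zero. Each round takes polynomial time, and every new level is the value of a prefix.
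\end{proof}

We next turn configurations into allocations. A \emph{link} is a pair of sets $\{S,S+o\}$ with $o\notin S$. We use one of two rules to \emph{pick} a set from a link for an agent. The \emph{size rule} picks $S+o$. The \emph{value rule} picks the set she values more, and $S+o$ in a tie.

Fix a rule. The segment $[t-1,t]$ of climber $j$ corresponds to the link $\{\sigma_j[t-1],\sigma_j[t]\}$. In the allocation $A(x)$, climber $j$ receives $\sigma_j[x_j]$ if $x_j$ is an integer, and otherwise the pick from the link of her segment. The collector receives all other items. We color $x$ \emph{rich} if $v_c(A_c(x))>\ell(x)$, and \emph{poor} otherwise.

A bundle is \emph{$\theta^+$-close} for an agent if she values it at exactly $\theta$, or if it is the pick from a link whose two values $p<q$ satisfy $p\le\theta<q$. We define \emph{$\theta^-$-close} in the same way with $p<\theta\le q$. An allocation is $\theta^+$-close if all its bundles are, and likewise for $\theta^-$. The proof of Theorem~\ref{thm:main} will need all agents to share the same sign.

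In $A(x)$, every climber's bundle is both $\ell(x)^+$-close and $\ell(x)^-$-close. Indeed, its value is $\ell(x)$ if $x_j$ is an integer or $f_j$ is constant on her segment. Otherwise $\ell(x)$ lies strictly between the two values of her link.

\begin{lemma}\label{lem:switch}
Fix $\theta$ and a sign $*\in\{+,-\}$. Let $X,Y$ be allocations in which each climber $j$ holds a $\theta^*$-close prefix of $\sigma_j$, with $X_j$ and $Y_j$ differing in at most one item. If $v_c(X_c)>\theta\ge v_c(Y_c)$, then a $\theta^*$-close allocation can be found in polynomial time.
\end{lemma}

\begin{proof}
Switch the climbers from $X_j$ to $Y_j$ one at a time, always giving the rest to the collector. The sequences are disjoint, so each stage is an allocation, and the climbers' bundles stay $\theta^*$-close. At some switch the collector's value goes from $q>\theta$ to $p\le\theta$, and her two bundles form a link. If $p=\theta$, take the stage after the switch. Otherwise $p<\theta<q$, and we take the stage in which she holds the pick from this link.
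\end{proof}

\begin{lemma}[\textbf{Rounding Lemma}]\label{lem:round}
For either rule, given a reservation with $h>0$, one can find in polynomial time a number $\theta$ and an allocation that is $\theta^+$-close or $\theta^-$-close.
\end{lemma}

\begin{proof}
If $v_c(O)=0$, every agent has value $0$ in $A(x^0)$ and we are done. So assume that $x^0$ is rich.

Let $F$ give each climber her whole sequence and the collector the rest. Each climber's bundle in $F$ is $h^+$-close. Indeed, either its value is $h$, or her last link rises from $p\le h$ to $q>h$, and both rules pick the whole sequence. By (R2), $v_c(F_c)\le h$. So if $y^0$ is rich, Lemma~\ref{lem:switch} applies to $A(y^0)$ and $F$.

If $y^0$ is poor, Lemma~\ref{lem:climb} yields a bracket $x,y$ of width zero with ends of different colors. Let their levels be $a\le b$. If $a=b$, apply Lemma~\ref{lem:switch} to $A(x)$ and $A(y)$, with the rich one as $X$.

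Suppose that $a<b$. The two positions of climber $j$ lie on a segment whose link has values $p_j\le a<b\le q_j$. Let $Z$ give each climber the pick from this link and the collector the rest, and put $\mu=v_c(Z_c)$. The climbers' bundles in $Z$ are $a^+$-close, and they are $\theta^-$-close for every $\theta\in(a,b]$. There are three cases.
\begin{itemize}
\item If $a<\mu\le b$, then $Z$ is $\mu^-$-close.
\item If $\mu\le a$, let $w$ be the rich end. Then $v_c(A_c(w))>\ell(w)\ge\mu$.
\item If $\mu>b$, let $w$ be the poor end. Then $\mu>\ell(w)\ge v_c(A_c(w))$.
\end{itemize}
In the last two cases, apply Lemma~\ref{lem:switch} to $A(w)$ and $Z$ in the appropriate order, with $\theta=\ell(w)$. The sign is $+$ if $\theta=a$ and $-$ if $\theta=b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute a reservation in polynomial time by Lemma~\ref{lem:reserve}. If $h=0$, use Lemma~\ref{lem:sweep}. Otherwise let $A$ and $\theta$ be given by Lemma~\ref{lem:round} with the size rule, and write $u_i=v_i(A_i)$.

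Every agent with $u_i\ne\theta$ holds the larger set of a link. Removing one item therefore gives her a value $u_i'$, where $u_i'\le\theta$ if $u_i>\theta$, and $u_i'\ge\theta$ if $u_i<\theta$.

Consider agents with $u_i<u_j$. If $\theta\le u_i$, then $u_j'\le\theta\le u_i$. If $u_j\le\theta$, then $u_i'\ge\theta\ge u_j$. In both cases the pair satisfies EQ1. The remaining case is $u_i<\theta<u_j$, in which
\begin{equation}\label{eq:cross}
u_j'\le\theta\le u_i'.
\end{equation}
The second inequality is strict if $A$ is $\theta^+$-close, and the first is strict if $A$ is $\theta^-$-close. So the pair can violate EQ1 only if
\begin{equation}\label{eq:bad}
u_i<u_j'<u_i'<u_j.
\end{equation}
These four numbers are integers. Thus \eqref{eq:bad} requires both a marginal $u_i-u_i'\le-2$ and a marginal $u_j-u_j'\ge2$, which the hypothesis excludes.
\end{proof}

If all marginals lie in $\{-1,0,1\}$, the resulting gap is at most $1$. An inequity is then undone by removing \emph{any} item of positive marginal from the richer bundle, or \emph{any} item of negative marginal from the poorer one. For marginals in $\{-1,1\}$ this is equitability up to any item (EQX). Hence the EQX theorem of~\cite{HS} for $\{-1,1\}$ valuations also extends to subadditive valuations with a nonnegative grand bundle.

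\subsection{Arbitrary Marginals}

Apart from the running time, the restriction on marginals served only to exclude \eqref{eq:bad}. Without it we obtain two relaxations of EQ1.

\begin{theorem}\label{thm:general}
Consider any number of agents with real-valued subadditive, or more generally solvent, valuations such that $v_i(O)\ge0$ for all $i$.
\begin{enumerate}
\item[(a)] There is an EQE1 allocation in which the edit can always be made to the richer bundle. In particular, its gap is at most $\Lambda$.
\item[(b)] There is an \EQgc{} allocation.
\end{enumerate}
Both can be computed in pseudo-polynomial time for integer valuations, and in polynomial time for nonnegative valuations.
\end{theorem}

\begin{proof}
Compute a reservation. Lemma~\ref{lem:reserve} gives the stated running times, and all later steps are polynomial. If $h=0$, the allocation of Lemma~\ref{lem:sweep} has both properties. Suppose that $h>0$.

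For (a), apply Lemma~\ref{lem:round} with the value rule. Every bundle then has value at least $\theta$. A bundle of value greater than $\theta$ differs in one item from a set that its owner values at most $\theta$.

For (b), use the size rule. The proof of Theorem~\ref{thm:main} shows, without using integrality, that every pair satisfies EQ1 or \eqref{eq:cross}. In the latter case, removing one item from each bundle undoes the inequity.
\end{proof}

The bound $\Lambda$ is attained by two agents and a single item that both value at $\Lambda$.

\subsection{Three Agents}

With only two climbers, we can avoid \eqref{eq:bad} by controlling the direction in which the collector crosses the common level.

\begin{theorem}\label{thm:three}
For three agents with real-valued subadditive, or more generally solvent, valuations such that $v_i(O)\ge0$ for all $i$, an EQ1 allocation exists. For integer valuations it can be computed in pseudo-polynomial time.
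\end{theorem}

\begin{proof}
Take a reservation and call the climbers $1$ and $2$. If $h=0$, use Lemma~\ref{lem:sweep}. If $v_c(O)=0$, give everything to the collector. So assume that $h>0$ and $v_c(O)>0$.

\paragraph{Removing ties.}
For a small $\varepsilon>0$, add $\varepsilon t$ to $v_j(\sigma_j[t])$ for $t<k_j$, and add $\varepsilon m$ to $v_j(\sigma_j[k_j])$ and to $h$. Then (R1) and (R2) still hold, all proper prefixes have value strictly below $h$, and no $f_j$ is constant on a segment.

It suffices to find an EQ1 allocation for these perturbed valuations. Indeed, there are finitely many allocations, and EQ1 is defined by finitely many conjunctions and disjunctions of weak inequalities, so we may let $\varepsilon$ tend to $0$. For integer valuations one can take $\varepsilon=1/(m+1)$. All perturbations then lie in $[0,1)$, so a weak inequality between perturbed values implies the same inequality between the original values.

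We use the size rule. Now $x^0$ is rich. Since $y^0_j>k_j-1$, the allocation $A(y^0)$ gives each climber her whole sequence, so $y^0$ is poor by (R2).

\paragraph{Orienting the search.}
No $f_j$ is constant on a segment. Hence, if the ends $x,y$ of a bracket are distinct, then their levels differ, and so do both coordinates. For such a pair put
\[
\pi(x,y)=\sgn\bigl((\ell(y)-\ell(x))(y_1-x_1)(y_2-x_2)\bigr).
\]
Then $\pi(y,x)=-\pi(x,y)$ and $\pi(x^0,y^0)=+1$.

In the list \eqref{eq:five}, every consecutive pair of distinct configurations has the same value of $\pi$ as $(x,y)$. For $(x,x')$, $(x',z)$ and $(x'',y)$, the level rises and both climbers move forward. For $(z,x'')$, climber $j$ moves forward, while the level falls and the other climber moves backward, so exactly two factors change sign.

In each round, read \eqref{eq:five} from its rich end to its poor end, and keep a consecutive pair that goes from rich to poor. We finish with a bracket of width zero. Name its rich end $x$ and its poor end $y$; then $\pi(x,y)=+1$.

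Call a climber \emph{rising} or \emph{falling} according to the slope of $f_j$ on the segment containing $x_j$ and $y_j$. The product of the two slopes has the sign of $(y_1-x_1)(y_2-x_2)$. As $\pi(x,y)=+1$, this is the sign of $\ell(y)-\ell(x)$.

\paragraph{Choosing the allocation.}
Let $Z$ give each climber the larger set of her link and the collector the rest, and put $\mu=v_c(Z_c)$. A climber's bundle in $A(x)$ or $A(y)$ differs from her bundle in $Z$ only if she stands at the left end of her segment. Her value then equals the level. For a rising climber this can happen only at the lower of the two levels, and for a falling climber only at the higher.

\begin{itemize}
\item \emph{Both climbers are rising.} Then $\ell(x)<\ell(y)$ and $A(y)=Z$, so $\mu\le\ell(y)$. If $\mu\ge\ell(x)$, then $\mu$ is a lower witness for $Z$. Otherwise pass from $A(x)$ to $Z$ by moving one item at a time from the collector to a climber. The collector's value goes from above $\ell(x)$ to below it. The last allocation in which it is at least $\ell(x)$ has lower witness $\ell(x)$.

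\item \emph{Both climbers are falling.} Then $\ell(x)<\ell(y)$ and $A(x)=Z$, so $\mu>\ell(x)$. If $\mu\le\ell(y)$, then $\mu$ is an upper witness for $Z$. Otherwise pass from $A(y)$ to $Z$ in the same way. The collector's value goes from at most $\ell(y)$ to above it. The last allocation in which it is at most $\ell(y)$ has upper witness $\ell(y)$.

\item \emph{One is rising and one is falling.} Then $\ell(x)>\ell(y)$. Suppose first that $\mu\le\ell(x)$. Since $x$ is rich, $A(x)\ne Z$. So in $A(x)$ the falling climber has value exactly $\ell(x)$, the rising climber holds her larger set, and the collector holds $Z_c$ plus one item. Hence $\ell(x)$ is a lower witness for $A(x)$.

Suppose instead that $\mu>\ell(x)>\ell(y)$. Since $y$ is poor, $A(y)\ne Z$. So in $A(y)$ the rising climber has value exactly $\ell(y)$, the falling climber holds her larger set, and the collector holds $Z_c$ plus one item. Hence $\ell(y)$ is an upper witness for $A(y)$.
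\end{itemize}
In every case we have an EQ1 allocation. All steps after the reservation take polynomial time.
\end{proof}

\section{Conclusion}

For subadditive valuations with a nonnegative grand bundle, EQ1 is achievable in polynomial time when the marginals are integers that are all at least $-1$ or all at most $1$. With unrestricted marginals, it is achievable for three agents, and equitability up to one edit is achievable for any number of agents.

Two questions remain for this class. The first is whether EQ1 always exists for four or more agents with unrestricted marginals. The pattern \eqref{eq:bad} is the only way in which our size-rule allocation can violate it. The second is whether a reservation can be found in polynomial time for all subadditive valuations. This would make Theorems~\ref{thm:general} and~\ref{thm:three} polynomial as well.

\end{document}
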